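\documentclass[10pt]{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\Sym}{\mathsf S}
\newcommand{\Fi}{\mathsf F}
\newcommand{\La}{\mathsf L}
\newcommand{\wh}{\widehat}
\newcommand{\nor}[1]{\left\|#1\right\|}
\newcommand{\scal}[2]{\left\langle#1,#2\right\rangle}
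\DeclareMathOperator{\sd}{sd}

\title{Learning from a shuffled trajectory:\\
contiguity to independent data and benign overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when guarantees proved for independent data remain valid for one trajectory of an ergodic Markov process. Many learning algorithms ignore the order of their sample, so we study the trajectory after a random shuffle. For geometrically mixing processes we prove a dichotomy. If the Koopman operator is Hilbert--Schmidt and has norm less than one on centered functions, then the shuffled trajectory and an i.i.d.\ sample of the same size are mutually contiguous, and we identify the limit of their likelihood ratio. In every other case they are asymptotically singular. In the first case, once the labels are perturbed by an arbitrarily small noise, every algorithm has the same rates in probability on the shuffled trajectory as on independent transitions. For estimators that are linear in the labels, i.i.d.\ rates transfer without any perturbation. This includes benign overfitting, with no condition on the eigenvalues or eigenfunctions of the kernel. Finally, we show that benign overfitting can fail under uniform geometric ergodicity alone. The proofs rest on a total variation estimate for symmetrized path laws that does not deteriorate with the length of the path.
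\end{abstract}

\tableofcontents

\section{Introduction}

Statistical learning theory has a large stock of results for independent and identically distributed (i.i.d.) data. A dynamical system, however, is usually observed along one trajectory. The usual way to bridge the two settings is to choose an estimator, reopen its analysis, and replace each concentration inequality by a version for dependent variables.

\citet{KVR} carry out this program for regularized least squares and uniformly geometrically ergodic Markov processes. For a trajectory of length $T$ and ergodicity rate $\rho$, they bound the prediction error under the invariant measure by a multiple of $(1-\rho)^{-2}T^{-1/2}$. Their regularization parameter must exceed a threshold, which rules out interpolation. They ask whether benign overfitting and the scaling laws of supervised learning carry over to dynamical systems. They also list faster rates, spectral and stochastic gradient methods, random features and neural networks as further directions. These are all instances of one question: \emph{when does a trajectory inherit the guarantees of an independent sample?}

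We answer this question by comparing the data themselves. In its original order, a long trajectory is easily told apart from an i.i.d.\ sample. But least squares, like any empirical risk minimizer, sees only the unordered sample. We show that for a large and exactly characterized class of systems, removing the order removes almost all evidence of dependence. Any event whose probability tends to one for $T$ independent points also has probability tending to one for the $T$ shuffled states, and conversely. No thinning is involved, and no complexity or stability condition is placed on the event.

This gives a positive answer to the question on benign overfitting for that class. We also show that the answer is negative for general uniformly geometrically ergodic processes, because the noise in one label enters the next input.

\subsection{Related work}

\paragraph{Learning from dependent data.}
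Blocking \citep{Yu} reduces a mixing sequence to a smaller number of independent blocks, and \citet{ND} transfer uniform laws of large numbers from independent to mixing data. For least squares, \citet{ZT} and \citet{ZTPM} obtain leading terms that do not depend on the mixing time, under moment equivalence conditions on the model class. \citet{KBVR} obtain the i.i.d.\ exponents for kernel ridge regression under an ergodicity condition expressed through the kernel. These results concern specific estimators or statistics.

\paragraph{Approximation by independent samples.}
Closest in spirit are \citet{Neumann} and \citet{NK}, who couple dependent and independent observations so that kernel density or local polynomial estimators are close. \citet{GN} prove Le Cam equivalence between a smooth scalar autoregression and a regression model. That result compares the best attainable risks, whereas we compare the behavior of any given algorithm.

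\paragraph{Shuffled samples.}
On a finite state space, our limit theorem reduces to the local limit theorem of \citet{Kolmogorov}. In the broken sample problem, the two coordinates of i.i.d.\ pairs are shuffled separately. The two conditions in our Assumption~\ref{ass:HS} also govern that problem, and the limiting likelihood ratio has a similar form \citep{BH,HLP,JWX}. \citet{HN} study shuffles of independent, non-identically distributed variables. In these problems the likelihood ratio is controlled through its second moment. For a trajectory the second moment is in general unbounded, and we work in $L^1$.

\paragraph{Benign overfitting.}
For independent data, consistent interpolation is established by \citet{BRT}, \citet{BLLT} and \citet{Haas}, among others. \citet{NI} and \citet{AZP} treat correlated Gaussian inputs with a noise that is independent of the whole input sequence. This excludes one-step prediction. In econometrics, feedback from the noise to later inputs is known to bias generalized least squares \citep{HS} and least squares with many regressors \citep{MS}. Our negative result combines this mechanism with kernels of the type used by \citet{Haas}.

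\subsection{Summary of contributions and plan of the paper}

\begin{itemize}
\item \textbf{A dichotomy for shuffled trajectories.} We characterize contiguity to an i.i.d.\ sample and compute the limiting likelihood ratio (Theorems~\ref{thm:limit} and~\ref{thm:dich}).
\item \textbf{Guarantees for arbitrary algorithms.} With slightly noisy labels, upper bounds, lower bounds and sharp asymptotics transfer in both directions (Theorem~\ref{thm:any}).
\item \textbf{Guarantees for exact transitions.} For linear estimators, including kernel interpolation and Koopman operator regression, i.i.d.\ rates hold on the unmodified trajectory (Theorem~\ref{thm:lin}).
\item \textbf{Failure of benign overfitting.} For every bounded, nondegenerate scalar system of order at least two, we construct well specified models in which interpolation is benign for independent transitions and inconsistent on a trajectory (Theorem~\ref{thm:fail}).
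\end{itemize}

Sections~\ref{sec:markov}--\ref{sec:high} present these results in turn, and Section~\ref{sec:concl} discusses their limits. All proofs are in the appendices.

\section{Markov processes and shuffled trajectories}\label{sec:markov}

\subsection{Transition densities and the Koopman operator}

Let $(X_t)_{t\ge1}$ be a homogeneous Markov process on a standard Borel space $\cX$, with transition kernel $P$ and invariant probability $\pi$. We assume throughout that the law of $X_1$ is absolutely continuous with respect to $\pi$. If $P(x,\cdot)\ll\pi$ for all $x$, this allows an arbitrary initial state $X_0$, which is then left out of the sample.

We also write $P$ for the Koopman operator $Pf(x)=\int f(x')P(x,dx')$. Let $L^2_0$ be the space of centered functions in $L^2(\pi)$.

\begin{assumption}[Hilbert--Schmidt dynamics]\label{ass:HS}
For $\pi$-almost every $x$ we have $P(x,dx')=p(x,x')\pi(dx')$, where
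\[
p\in L^2(\pi\otimes\pi)
\qquad\text{and}\qquad
\varrho:=\nor{P}_{L^2_0\to L^2_0}<1 .
\]
\end{assumption}

The first condition says that $P$ is Hilbert--Schmidt on $L^2(\pi)$, and requires no smoothness. It makes $P$ compact. Hence the second condition fails only if $f(X_1)=f'(X_2)$ almost surely in stationarity, for some nonzero $f,f'\in L^2_0$. In particular, the second condition holds whenever $p>0$.

\begin{example}[Additive Gaussian noise]\label{ex:gauss}
Let $X_{t+1}=b(X_t)+\sigma G_t$ in $\R^d$, with $G_t$ standard Gaussian, $b$ measurable and $|b|\le B$, as in \citet{KVR}. The Lebesgue density of $\pi$ at $y$ is at least a multiple of $\exp(-(|y|+B)^2/2\sigma^2)$. Therefore
\[
\sup_x\int p(x,y)^2\pi(dy)
\le C\int\exp\Big(-\frac{(|y|-B)_+^2}{\sigma^2}+\frac{(|y|+B)^2}{2\sigma^2}\Big)dy<\infty ,
\]
and Assumption~\ref{ass:HS} holds. It also holds for stable linear $b$, where uniform ergodicity generally fails. In that case Mehler's formula gives $\nor p_2^2=\prod_i(1-s_i^2)^{-1}$, where $s_i<1$ are the canonical correlations of two consecutive states.
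\end{example}

Under Assumption~\ref{ass:HS}, the asymptotic covariance of time averages is the following operator on $L^2_0$:
\begin{equation}\label{eq:Gamma}
\Gamma=I+\sum_{j\ge1}(P^j+P^{*j}),
\qquad\text{which satisfies}\qquad
(I-P^*)\Gamma(I-P)=I-P^*P .
\end{equation}
Its spectrum lies between $(1-\varrho)/(1+\varrho)$ and the reciprocal of this number, and $\Gamma-I$ is Hilbert--Schmidt. Let $(\gamma_i)$ be its eigenvalues, let $(G_i)$ be independent standard Gaussians, and set
\begin{equation}\label{eq:Z}
Z_\Gamma=\prod_i\gamma_i^{-1/2}\exp\Big(\frac{\gamma_i-1}{2\gamma_i}\,G_i^2\Big).
\end{equation}
This variable is positive and has mean one; see Appendix~\ref{app:gauss}.

\subsection{Shuffling and contiguity}

Let $\tau$ be a uniform random permutation of $\{1,\dots,T\}$, independent of the process. We compare
\[
\PP_T=\text{law of }(X_{\tau(1)},\dots,X_{\tau(T)})
\qquad\text{and}\qquad
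\QQ_T=\pi^{\otimes T}.
\]
The two sequences are \emph{mutually contiguous} if $\PP_T(A_T)\to0$ is equivalent to $\QQ_T(A_T)\to0$, for all events $A_T$.

\begin{theorem}[Limit of the likelihood ratio]\label{thm:limit}
Let Assumption~\ref{ass:HS} hold. Under $\QQ_T$, the ratio $d\PP_T/d\QQ_T$ converges in law to $Z_\Gamma$. Moreover, there is a function $\psi$, depending only on $\Gamma$, with $\psi(0)=\lim_{\delta\to0}\psi(\delta)=0$, such that for all events $A_T$
\begin{equation}\label{eq:transfer}
\limsup_T\PP_T(A_T)\le\psi\Big(\limsup_T\QQ_T(A_T)\Big),
\qquad
\limsup_T\QQ_T(A_T)\le\psi\Big(\limsup_T\PP_T(A_T)\Big).
\end{equation}
In particular, $\PP_T$ and $\QQ_T$ are mutually contiguous.
\end{theorem}

The variable $Z_\Gamma$ is the likelihood ratio between the Gaussian limits of the two empirical processes. Thus, asymptotically, the only trace of the dynamics in the unordered sample is the change of covariance in the central limit theorem. Note that $\E Z_\Gamma^2=\infty$ as soon as some $\gamma_i\ge2$, so a direct second moment argument cannot prove the theorem.

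The next result shows that the assumption cannot be weakened. Let $J_j$ be the stationary law of $(X_1,X_{1+j})$, and let $\beta_j=\nor{J_j-\pi\otimes\pi}_{\mathrm{TV}}$, with total variation defined as a supremum over events.

\begin{theorem}[Dichotomy]\label{thm:dich}
Suppose that $\sum_j\sqrt{\beta_j}<\infty$, as is the case under uniform geometric ergodicity. If Assumption~\ref{ass:HS} fails, then $\nor{\PP_T-\QQ_T}_{\mathrm{TV}}\to1$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:limit}. The first relies on the two estimates below.

\subsection{Endpoint and perturbation estimates}

In this subsection the process is stationary. Let $\cS_n$ be the $\sigma$-algebra generated by the multiset $\{X_1,\dots,X_n\}$. The quantities
\[
a_n=\sup_{u\in L^2_0,\ \nor u_2\le1}\E\big|\E[u(X_1)\mid\cS_n]\big|,
\qquad
b_n=\sup_{u\in L^2_0,\ \nor u_2\le1}\E\big|\E[u(X_n)\mid\cS_n]\big|
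\]
measure how much this multiset reveals about the two ends of the path. For independent data the conditional expectations are sample means, so $a_n,b_n\le n^{-1/2}$. The same order holds for a trajectory.

\begin{proposition}[Endpoint estimate]\label{prop:end}
Under Assumption~\ref{ass:HS},
\[
\limsup_n\sqrt n\,\max(a_n,b_n)\le\sqrt{2/(1-\varrho^2)} .
\]
\end{proposition}

Write $Z_T^p=d\PP_T/d\QQ_T$ for the stationary process with transition density $p$.

\begin{proposition}[Perturbation estimate]\label{prop:lip}
Let $p$ and $p'$ satisfy Assumption~\ref{ass:HS} with the same $\pi$, and let $\varrho<1$ bound both operator norms on $L^2_0$. Then
\[
\limsup_T\big\|Z_T^p-Z_T^{p'}\big\|_{L^1(\QQ_T)}\le\frac{16}{1-\varrho^2}\,\nor{p-p'}_2 .
\]
\end{proposition}

To prove the second estimate we replace $p$ by $p'$ one transition at a time, as in Lindeberg's method. The modified transition joins the end of one path to the start of another. Shuffling hides both endpoints, so the $n$-th replacement costs only a multiple of $\nor{p-p'}_2/\sqrt{n(T-n)}$. These costs have a bounded sum. The details are in Appendix~\ref{app:sym}. Theorem~\ref{thm:limit} then follows by approximating $p$ with step functions.

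\section{Learning dynamical systems with arbitrary algorithms}\label{sec:any}

\subsection{Setting}

Let $\cY$ be a separable Hilbert space and let $g\in L^2(\pi;\cY)$ be an observable. The goal is to estimate $f_\star=Pg$, and the error of an estimator is
\[
\cE(\wh f)=\int\big\|\wh f(x)-f_\star(x)\big\|^2\,\pi(dx).
\]
Taking $g$ to be the identity gives one-step prediction. Taking $g$ to be a feature map gives Koopman operator regression. Let
\[
e(x,x')=g(x')-f_\star(x),
\qquad
v(x)=\int\nor{e(x,x')}^2P(x,dx').
\]

\begin{assumption}[Moment condition]\label{ass:mom}
The function $v$ is bounded and $\int\nor e^6p^2\,d\pi^{\otimes2}<\infty$.
\end{assumption}

Under Assumption~\ref{ass:HS} this holds for every bounded $g$. It also holds for $g(x)=x$ in Example~\ref{ex:gauss}.

We compare two sampling schemes. The \emph{trajectory sample} consists of the pairs $(X_t,Y_t)$, $t\le T$, in uniformly random order. Given the trajectory, the labels $Y_t$ are independent and drawn from a fixed kernel evaluated at $(X_t,X_{t+1})$. The \emph{independent sample} consists of $T$ i.i.d.\ copies of the stationary pair $(X_1,Y_1)$. The shuffle has no effect on an algorithm that ignores the order, and any other algorithm can be run after it.

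With exact labels $Y_t=X_{t+1}$, an algorithm can detect the trajectory by noticing that labels reappear as inputs. A statement about all algorithms therefore needs some noise in the labels. Let $m(x,dy)$ be the conditional law of $Y_t$ given $X_t=x$.

\begin{assumption}[Noisy labels]\label{ass:lab}
Given $(X_t,X_{t+1})=(x,x')$, the label has law $q(x,x',y)\,m(x,dy)$, where $q>0$ and
\[
\int p(x,x')^2q(x,x',y)^2\,m(x,dy)\,\pi(dx)\,\pi(dx')<\infty .
\]
\end{assumption}

The case $q=1$ is supervised learning with Markovian inputs. The assumption also holds for a finite-valued function of the next state that is replaced by a uniform label with some fixed positive probability, since $q$ is then positive and bounded. For real observables, the learner can enforce it without changing the regression function. Here and below, $\xi_t$ are i.i.d.\ with density proportional to $(1+y^2)^{-3}$ and independent of everything else. They are centered and have a finite fourth moment.

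\begin{lemma}\label{lem:dither}
Let Assumptions~\ref{ass:HS} and~\ref{ass:mom} hold with $\cY=\R$. For every $\eta>0$, the labels $Y_t=g(X_{t+1})+\eta\xi_t$ satisfy Assumption~\ref{ass:lab}.
\end{lemma}

\subsection{Learning guarantees}

We write $U_T=O_\PP(r_T)$, for possibly random $r_T$, if the probability of $\{|U_T|>M_Tr_T\}$ tends to zero whenever $M_T\to\infty$.

\begin{theorem}[Transfer for all algorithms]\label{thm:any}
Under Assumptions~\ref{ass:HS} and~\ref{ass:lab}, the laws of the trajectory sample and of the independent sample satisfy~\eqref{eq:transfer}, with a function $\psi$ that depends only on the process and on the label kernel. Consequently, for every measurable and possibly randomized algorithm, and every deterministic sequence $r_T>0$, each of the statements
\[
\cE(\wh f)=O_\PP(r_T),
\qquad
\PP\{\cE(\wh f)\ge r_T\}\to1,
\qquad
\cE(\wh f)/r_T\to1\ \text{ in probability}
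\]
holds for one sample if and only if it holds for the other.
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:learn}. The theorem applies to any loss, and to procedures for which no analysis under dependence is available, such as a neural network trained by stochastic gradient descent. By~\eqref{eq:transfer}, a bound that fails with probability at most $\delta$ for independent data holds on the trajectory \emph{with the same constants}, with asymptotic failure probability at most $\psi(\delta)$. In the limit, dependence changes only the confidence level.

\section{Learning dynamical systems from exact transitions}\label{sec:lin}

We now take $Y_t=g(X_{t+1})$, which is the data model of \citet{KVR}.

\subsection{Least squares and other linear estimators}

Given a sample $(x_t,y_t)_{t\le T}$, a \emph{linear estimator} has the form
\[
\wh f(x)=\sum_{t=1}^TW_t(x)\,y_t ,
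\]
where the weights $W_t\in L^2(\pi)$ are measurable functions of all the inputs and of an independent random seed. Kernel least squares is the case
\[
(W_t(x))_t=(K+T\lambda I)^\dagger\,(k(x_t,x))_t,
\qquad K=(k(x_s,x_t))_{s,t}.
\]
Both the kernel $k$ and $\lambda\ge0$ may depend on $T$, and we only need $\int k(x,x)\pi(dx)<\infty$. The choice $\lambda=0$ gives minimum-norm interpolation. Spectral filters, stochastic gradient methods for least squares, Nystr\"om and random feature approximations, and local averaging rules are also linear. Define the bias and variance terms
\[
B_T=\Big\|\sum_tW_tf_\star(x_t)-f_\star\Big\|_2^2,
\qquad
V_T=\sum_t\nor{W_t}_2^2 .
\]
Neither depends on the labels.

\subsection{Learning guarantees}

\begin{theorem}[Transfer for linear estimators]\label{thm:lin}
Let Assumptions~\ref{ass:HS} and~\ref{ass:mom} hold. Consider any sequence of linear estimators and any deterministic $r_T>0$.
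\begin{enumerate}
\item[(i)] On the trajectory, $\cE(\wh f)=O_\PP(B_T+V_T)$. If $B_T+V_T$ is $O_\PP(r_T)$, or $o_\PP(r_T)$, for independent inputs, then so is $\cE(\wh f)$ on the trajectory.
\item[(ii)] Suppose that $\inf_xv(x)>0$ and $\sup_x\int\nor{e(x,x')}^4P(x,dx')<\infty$. If $\cE(\wh f)$ is $O_\PP(r_T)$, or $o_\PP(r_T)$, for the independent sample, then the same holds on the trajectory.
\item[(iii)] Let $\cY=\R$. Suppose that, for the independent sample, $\cE(\wh f)/r_T\to1$ in probability, $\PP\{V_T\le Cr_T\}\to1$ for some $C$, and $\sum_{s,t}\scal{W_s}{W_t}^2=o_\PP(r_T^2)$. Then $\cE(\wh f)/r_T\to1$ in probability on the trajectory.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:learn}. For independent data, the first claim follows by conditioning on the inputs. On a trajectory the ordered inputs determine all labels but one, and the weights depend on the future, so neither conditioning nor a martingale argument applies. We note three consequences.

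\paragraph{Benign overfitting.}
Part (ii) with $r_T=1$ shows that any linear interpolation rule that is consistent for independent transitions is consistent on the trajectory. No lower bound on $\lambda$ is needed, and no assumption is made on the distribution of the features.

\paragraph{Fast rates.}
Rates in probability under source and capacity conditions \citep{CDV,FS}, and their versions for stochastic gradients, Nystr\"om subsampling and random features \citep{LR,RCR,RR}, hold on the trajectory with the same tuning and no additional logarithm. The proof is unchanged if $L^2(\pi)$ is replaced by another separable Hilbert space containing the weights and the target.

\paragraph{Scaling laws.}
The last hypothesis of (iii) says that the variance is spread over a growing number of directions. In this regime the two learning curves have the same leading constant, with no factor depending on the mixing time.

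\medskip
Among the processes covered by Theorem~\ref{thm:dich}, Assumption~\ref{ass:HS} is necessary for a transfer valid for all linear estimators. If it fails, there are events $A_T$ with $\PP_T(A_T)\to1$ and $\QQ_T(A_T)\to0$. Setting all weights to zero on $A_T$ preserves every i.i.d.\ rate in probability, and makes the estimator inconsistent on the trajectory unless $f_\star=0$. The next section exhibits a failure of minimum-norm interpolation itself.

\section{Interpolation for higher-order systems}\label{sec:high}

\subsection{Setting}

Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic Markov process of order $d\ge2$ with values in $[-1,1]$. The inputs are the windows $\overline X_t=(X_{t-d+1},\dots,X_t)$, with law $\overline\pi$, and the labels are $X_{t+1}$. We set $f_\star(\overline X_t)=\E[X_{t+1}\mid\overline X_t]$ and measure the error in $L^2(\overline\pi)$.

\begin{assumption}[Nondegeneracy]\label{ass:nd}
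The law of $X_0$ has no atoms, $\PP\{X_s=X_t\}=0$ for $s\ne t$, and $\E(X_1-f_\star(\overline X_0))^2>0$.
\end{assumption}

The windows form a first-order process, which may well be uniformly geometrically ergodic. Since consecutive windows overlap, it does not satisfy Assumption~\ref{ass:HS}.

\subsection{Failure of benign overfitting}

\begin{theorem}\label{thm:fail}
Under Assumption~\ref{ass:nd}, there are finite-dimensional feature maps $\Phi_T$ and vectors $w_T$, both bounded uniformly in $T$, with $f_\star=\scal{w_T}{\Phi_T}$ and the following properties. With probability tending to one, the minimum-norm least squares estimator interpolates either sample. For $T$ independent transitions, $\cE(\wh f)=O_\PP(1/T)$. For $T$ consecutive transitions, $\cE(\wh f)$ converges in probability to a positive constant.
\end{theorem}

The proof is in Appendix~\ref{app:fail}. As an example, let the $X_t$ be i.i.d.\ uniform and $d=2$. The window process reaches stationarity in two steps and $f_\star=0$. For any $a\in(0,1)$, the construction gives an interpolator that converges to the forecast $aX_t$. It learns a persistence that the system does not have.

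\section{Conclusions}\label{sec:concl}

We characterized the mixing Markov processes whose shuffled trajectories are contiguous to an independent sample. For these processes, guarantees in probability can be imported from the i.i.d.\ theory without revisiting their proofs.

Our statements are asymptotic and concern a fixed system. They do not say how large $T$ must be, so they do not replace finite-sample bounds such as those of \citet{KVR}, which also cover singular transitions. A quantitative version of Lemma~\ref{lem:HSav} would be a first step toward such bounds. We also leave open the exact class of systems for which benign overfitting transfers when only kernel interpolators are considered.

\appendix

\section{Symmetrization estimates}\label{app:sym}

In this appendix the process is stationary and Assumption~\ref{ass:HS} holds. Integrals and norms are taken with respect to powers of $\pi$. The function $h=p-1$ is centered in each variable. The reversed process has density $p(x',x)$ and satisfies the assumption with the same $\varrho$.

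\subsection{Basic definitions and notation}

Let $D_n=\prod_{t<n}p(x_t,x_{t+1})$ be the density of $(X_1,\dots,X_n)$. Let $\Sym$ average a function over all permutations of its arguments. It is a contraction of $L^1$, and
\begin{equation}\label{eq:cond}
\nor{\Sym(FD_n)}_1=\E\big|\E[F(X_1,\dots,X_n)\mid\cS_n]\big| .
\end{equation}
For functions $F$ and $F'$ of $n$ and $m$ variables, set $F\star F'=\Sym(F\otimes F')$. This product is commutative and satisfies
\[
F\star F'=\Sym F\star\Sym F',
\qquad
\nor{F\star F'}_1\le\nor F_1\nor{F'}_1 .
\]
Define
\[
Z_n=\Sym D_n,
\qquad
\Fi_nu=\Sym(u(x_1)D_n),
\qquad
\La_nu=\Sym(u(x_n)D_n).
\]
By~\eqref{eq:cond}, $a_n$ and $b_n$ are the norms of $\Fi_n$ and $\La_n$ as operators from $L^2_0$ to $L^1$. Both are at most one. Finally, for $k\in L^1(\pi\otimes\pi)$, join two paths through $k$ by setting
\[
[k]_{n,m}=\Sym\big(D_n(x_1,\dots,x_n)\,k(x_n,x_{n+1})\,D_m(x_{n+1},\dots,x_{n+m})\big).
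\]
Then $\nor{[k]_{n,m}}_1\le\nor k_1$ and $[f\otimes f']_{n,m}=\La_nf\star\Fi_mf'$.

\begin{lemma}\label{lem:join}
The following bounds hold.
\begin{enumerate}
\item[(i)] If $k$ is centered in its second variable, then $\nor{[k]_{n,m}}_1\le a_m\int\nor{k(x,\cdot)}_2\,\pi(dx)$.
\item[(ii)] If $k$ is centered in its first variable, then $\nor{[k]_{n,m}}_1\le b_n\int\nor{k(\cdot,y)}_2\,\pi(dy)$.
\item[(iii)] If $k\in L^2$ is centered in both variables, then $\nor{[k]_{n,m}}_1\le2\,b_na_m\nor k_2$.
\end{enumerate}
They remain valid if the second path has another transition density, with $a_m$ computed for that density.
\end{lemma}

\begin{proof}
For (i), first symmetrize only the last $m$ variables. This gives $D_n\cdot\Fi_m(k(x_n,\cdot))$, whose norm has the stated bound. Full symmetrization can only decrease the norm. Part (ii) is symmetric.

For (iii) we use the classical Gaussian averaging argument of Marcinkiewicz and Zygmund. By the singular value decomposition and approximation, we may assume that $k=\sum_is_if_i\otimes f_i'$ is a finite sum, with $(f_i)$ and $(f_i')$ orthonormal in $L^2_0$. Integrating over the last $m$ variables first,
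\[
\nor{[k]_{n,m}}_1
\le\Big\|\sum_is_i\,\La_nf_i\otimes\Fi_mf_i'\Big\|_1
\le a_m\int\Big(\sum_is_i^2(\La_nf_i)^2\Big)^{1/2}.
\]
Let $G_i$ be independent standard Gaussians. Since $\E|G_1|\ge1/2$, the last integral is at most
\[
2\,\E\Big\|\La_n\sum_is_iG_if_i\Big\|_1
\le2b_n\,\E\Big(\sum_is_i^2G_i^2\Big)^{1/2}
\le2b_n\nor k_2 .\qedhere
\]
\end{proof}

\subsection{A qualitative endpoint estimate}

The next lemma is of Hewitt--Savage type; see \citet{BF} for related results on countable chains.

\begin{lemma}\label{lem:HSav}
For every $f\in L^2_0$, both $\E[f(X_1)\mid\cS_n,X_n]$ and $\E[f(X_n)\mid\cS_n,X_1]$ tend to zero in $L^2$. In particular, $\nor{\Fi_nf}_1\to0$ and $\nor{\La_nf}_1\to0$.
\end{lemma}

\begin{proof}
By time reversal it suffices to treat the first expression. On the path space, let $\mathcal G_n$ consist of the events invariant under permutations of the first $n-1$ coordinates. By the Markov property, the expression equals $\E[f(X_1)\mid\mathcal G_n]$. This reverse martingale converges in $L^2$ to a variable $U$ that is measurable for $\bigcap_n\mathcal G_n$. Let $\Psi=\operatorname{sign}U$, which is invariant under all finite permutations, and let $w(x)=\E[\Psi\mid X_1=x]$. Since $\E|U|=\scal fw$, it is enough to show that $w$ is constant.

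Let $\QQ$ be the law under which the blocks $(X_1,\dots,X_n)$, $(X_{n+1},\dots,X_{2n})$ and $(X_t)_{t>2n}$ are independent stationary paths. The true law has density $p(X_n,X_{n+1})\,p(X_{2n},X_{2n+1})$ with respect to $\QQ$. Fix $M>0$, put $\bar p=\min(p,M)$, and set
\[
\omega=\bar p(X_n,X_{n+1})\,\bar p(X_{2n},X_{2n+1})\,\bar p(X_{2n},X_1)\,\bar p(X_n,X_{2n+1}).
\]
Exchanging the first two blocks preserves $\QQ$, $\Psi$ and $\omega$, and it exchanges $X_1$ with $X_{n+1}$. Hence, with the convention $0/0=0$,
\[
0=\E_\QQ\big[\Psi\,\omega\,(w(X_1)-w(X_{n+1}))\big]
=\E\Big[\Psi\,\frac{\omega\,(w(X_1)-w(X_{n+1}))}{p(X_n,X_{n+1})\,p(X_{2n},X_{2n+1})}\Big].
\]
The fraction is a fixed function of $X_1$, $(X_n,X_{n+1})$ and $(X_{2n},X_{2n+1})$, and it is bounded by $2M^2$.

The $j$-step density satisfies $\|p^{(j)}-1\|_2\le\varrho^{j-1}\nor h_2$. So, for fixed $\ell$, the joint law of $(X_1,\dots,X_\ell)$ and these two pairs converges in total variation to the product of the three marginals. Approximating $\Psi$ in $L^1$ by functions of finitely many coordinates and letting $n\to\infty$, we get
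\[
\int w(y_0)\big(w(y_0)-w(y_1)\big)\,\bar p(x_1,y_1)\,\bar p(x_2,y_2)\,\bar p(x_2,y_0)\,\bar p(x_1,y_2)\,d\pi^{\otimes5}=0 .
\]
With $p$ in place of $\bar p$, the product of the four factors integrates to one. Letting $M\to\infty$ by dominated convergence gives $\nor w_2^2=\scal w{(P^*P)^2w}$. Therefore $\operatorname{Var}_\pi w\le\varrho^4\operatorname{Var}_\pi w$, and $w$ is constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:end}}

The idea is to move the start of the path to an interior position, where it can be replaced by a martingale difference, and then to average over that position.

Let $c_n=\max(a_n,b_n)$ and $\Lambda=(1-\varrho^2)^{-1}$. Fix $\varepsilon>0$ and write
\[
h=\sum_{i=1}^rf_i\otimes f_i'+h',
\qquad\nor{h'}_2\le\varepsilon,
\]
with $f_i,f_i'$ bounded and centered. Then $h'$ is centered in both variables. Let $u\in L^2_0$ with $\nor u_2\le1$, and let $n+m=T$ with $T/4\le n\le3T/4$. Below, $o(1)$ refers to $T\to\infty$ with $\varepsilon$ fixed, uniformly in $u$ and $n$.

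\paragraph{Cutting the path.}
Write $p=1+h$ at the $m$-th transition. Since $\Fi_mu\star Z_n=Z_n\star\Fi_mu=[1\otimes u]_{n,m}$,
\[
\Fi_Tu=[1\otimes u]_{n,m}+\Sym\big(u(x_1)\,D_m\,h(x_m,x_{m+1})\,D_n\big),
\]
where $D_n$ is evaluated at the last $n$ variables. As in Lemma~\ref{lem:join}(i), the contribution of $h'$ to the last term has norm at most
\[
a_n\,\E\big[|u(X_1)|\,\nor{h'(X_m,\cdot)}_2\big]\le\varepsilon a_n .
\]
The contribution of $f_i\otimes f_i'$ is $\Sym(u(x_1)f_i(x_m)D_m)\star\Fi_nf_i'$. By~\eqref{eq:cond}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:HSav}, its norm is at most
\[
\big\|\E[f_i(X_m)\mid\cS_m,X_1]\big\|_2\;a_n\nor{f_i'}_2=o(1)\,a_n .
\]
Thus
\begin{equation}\label{eq:cut}
\nor{\Fi_Tu-[1\otimes u]_{n,m}}_1\le(\varepsilon+o(1))\,c_n .
\end{equation}

\paragraph{Joining the pieces in the opposite order.}
Let $w=(I-P^*P)^{-1}u\in L^2_0$ and $z=Pw$. Both have norm at most $\Lambda$. Put $\zeta(x,y)=w(y)-z(x)$. Since $w-P^*z=u$,
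\[
p\,\zeta=1\otimes u+k_1-k_2,
\qquad
k_1=h(x,y)w(y)-z(x),
\qquad
k_2=z(x)h(x,y)-P^*z(y).
\]
Here $k_1$ is obtained by centering $h(x,y)w(y)$ in $y$. Hence
\[
k_1=\sum_if_i\otimes\big(f_i'w-\pi(f_i'w)\big)+k_1',
\qquad
k_1'=h'(x,y)w(y)-\int h'(x,y')w(y')\,\pi(dy').
\]
The function $k_1'$ is centered in $x$, and $\int\nor{k_1'(\cdot,y)}_2\pi(dy)\le2\varepsilon\Lambda$. Lemmas~\ref{lem:join}(ii) and~\ref{lem:HSav} give
\[
\nor{[k_1]_{n,m}}_1
\le\Lambda a_m\sum_i\nor{\La_nf_i}_1\nor{f_i'}_\infty+2\varepsilon\Lambda b_n
=o(1)\,a_m+2\varepsilon\Lambda b_n .
\]
Likewise, $k_2$ is obtained by centering $z(x)h(x,y)$ in $x$, and the symmetric argument gives $\nor{[k_2]_{n,m}}_1\le o(1)\,b_n+2\varepsilon\Lambda a_m$. Since $[p\zeta]_{n,m}=\Sym(\zeta(x_n,x_{n+1})D_T)$, combining these bounds with~\eqref{eq:cut} yields
\begin{equation}\label{eq:move}
\nor{\Fi_Tu-\Sym\big(\zeta(x_n,x_{n+1})D_T\big)}_1\le(5\Lambda\varepsilon+o(1))\max(c_n,c_m).
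\end{equation}

\paragraph{Averaging.}
The variables $\zeta(X_n,X_{n+1})$ are martingale differences with variance $\scal wu\le\Lambda$. There are at least $T/2-1$ admissible values of $n$. Average~\eqref{eq:move} over them, take the supremum over $u$, and repeat the argument for the reversed process. As $\varepsilon$ is arbitrary, there is a sequence $\varepsilon_T\to0$ such that
\[
\sqrt T\,c_T\le\sqrt{\frac{\Lambda T}{T/2-1}}+\varepsilon_T\max_{T/4\le n\le3T/4}\sqrt n\,c_n .
\]
Since $\varepsilon_T\le1/2$ for large $T$, induction shows that $\sqrt T\,c_T$ is bounded. The last term therefore tends to zero, and $\limsup_T\sqrt T\,c_T\le\sqrt{2\Lambda}$. \qed

\subsection{Proof of Proposition~\ref{prop:lip}}

Let primes denote the quantities associated with $p'$. Telescoping gives
\[
D_T-D_T'=\sum_{n=1}^{T-1}D_n(x_1,\dots,x_n)\,(p-p')(x_n,x_{n+1})\,D'_{T-n}(x_{n+1},\dots,x_T).
\]
The function $p-p'$ is centered in both variables, so Lemma~\ref{lem:join}(iii) gives
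\[
\big\|Z_T^p-Z_T^{p'}\big\|_1\le2\nor{p-p'}_2\sum_{n=1}^{T-1}b_n\,a'_{T-n}.
\]
By Proposition~\ref{prop:end}, any fixed number of terms at either end of the sum tends to zero. Applying the same proposition to the other terms, and using $\sum_{n<T}(n(T-n))^{-1/2}\le4$, we find that the upper limit of the sum is at most $8/(1-\varrho^2)$. \qed

\section{Limit theorem and dichotomy: proofs}\label{app:limit}

\subsection{Preliminaries}\label{app:gauss}

We use two classical results. The first is the central limit theorem for bounded functions of a stationary sequence with summable strong mixing coefficients \citep[Theorem~18.5.4]{IL}. For a Markov process these coefficients are at most $\beta_j$.

The second is the Feldman--H\'ajek theorem \citep{Bog}. Fix an orthonormal basis $(\varphi_i)$ of $L^2_0$, and let $\cN_\Gamma$ be the law of a centered Gaussian sequence with covariances $\scal{\varphi_i}{\Gamma\varphi_j}$. If $\Gamma$ is positive and invertible and $\Gamma-I$ is Hilbert--Schmidt, then $\cN_\Gamma$ and $\cN_I$ are equivalent, and under $\cN_I$ their ratio has the law of~\eqref{eq:Z}. In particular, $Z_\Gamma>0$ and $\E Z_\Gamma=1$.

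Let $\Gamma$ and $\Gamma'$ have spectra in a fixed compact subset of $(0,\infty)$. The formula for the relative entropy of Gaussian vectors and Pinsker's inequality, applied to finite-dimensional marginals, give
\begin{equation}\label{eq:pinsker}
\nor{\cN_\Gamma-\cN_{\Gamma'}}_{\mathrm{TV}}\le C\nor{\Gamma-\Gamma'}_{\mathrm{HS}} .
\end{equation}

\subsection{Step densities}

The following is a form of the local limit theorem of \citet{Kolmogorov}. We give a proof to show that $\varrho<1$ excludes lattice obstructions.

\begin{lemma}\label{lem:step}
Let $p$ satisfy Assumption~\ref{ass:HS} and be constant on the products of the cells of a finite partition. Then $\nor{Z_T^p-c}_1\to\E|Z_\Gamma-c|$ for every $c>0$.
\end{lemma}

\begin{proof}
Let there be $r+1$ cells of positive measure, and let $N_T\in\mathbb Z^r$ count the visits to the first $r$ of them. The function $Z_T^p$ depends only on these counts, so
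\begin{equation}\label{eq:counts}
\nor{Z_T^p-c}_1=\sum_{\nu\in\mathbb Z^r}\big|\PP_T\{N_T=\nu\}-c\,\QQ_T\{N_T=\nu\}\big| .
\end{equation}
Let $\theta$ lie in the period cube of the characteristic function of $N_T$, centered at zero. View $\theta$ as a step function that vanishes on the last cell, and let $M$ be multiplication by $e^{i\theta}$. The characteristic function equals $\int(MP)^T1\,d\pi$.

Write $\sd$ for standard deviation under $\pi$, and let $f$ be a complex function with $\nor f_2=1$. The identity $MPf=(\pi f)e^{i\theta}+M(Pf-\pi f)$ gives $|\pi f|\sd(e^{i\theta})\le\sd(MPf)+\sd(f)$. Since $1\le|\pi f|+\sd(f)$ and $\sd(e^{i\theta})\le1$,
\[
\sd(e^{i\theta})\le\sd(MPf)+2\sd(f).
\]
Every function $F$ satisfies $\nor{PF}_2^2\le\nor F_2^2-(1-\varrho^2)\sd(F)^2$. Using this twice,
\[
\nor{PMPf}_2^2
\le1-(1-\varrho^2)\big(\sd(f)^2+\sd(MPf)^2\big)
\le1-\frac{1-\varrho^2}5\,\sd(e^{i\theta})^2 .
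\]
On the cube, $\sd(e^{i\theta})$ is at least a multiple of $|\theta|$. Hence the characteristic function is bounded by $C\exp(-T|\theta|^2/C)$.

The central limit theorem, Fourier inversion and dominated convergence now show that the histogram density of $(N_T-\E N_T)/\sqrt T$ converges pointwise to a Gaussian density. Its covariance is that of $\Gamma$ on the centered cell indicators. By Scheff\'e's lemma the convergence holds in $L^1$. The same is true under $\QQ_T$, with the same centering and with $I$ in place of $\Gamma$. Finally, $\Gamma$ preserves the centered step functions and is the identity on their orthogonal complement. Thus~\eqref{eq:counts} converges to $\E|Z_\Gamma-c|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

Take an increasing sequence of finite partitions that generates the $\sigma$-algebra of $\cX$. Let $p_k$ be the average of $p$ over products of cells of the $k$-th partition. Then $p_k$ is a transition density that preserves $\pi$. Its operator is a compression of $P$, so its norm on $L^2_0$ is at most $\varrho$.

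By martingale convergence, $p_k\to p$ in $L^2$. By~\eqref{eq:Gamma}, the associated operators $\Gamma_k$ satisfy $\nor{\Gamma_k-\Gamma}_{\mathrm{HS}}\to0$. Proposition~\ref{prop:lip}, Lemma~\ref{lem:step} and~\eqref{eq:pinsker} then give
\[
\nor{Z_T^p-c}_1\to\E|Z_\Gamma-c|\qquad\text{for all }c>0 .
\]
If $X_1$ has density $u\in L^1(\pi)$, the likelihood ratio is $\Fi_Tu$. Approximating $u-1$ in $L^1$ by elements of $L^2_0$, Lemma~\ref{lem:HSav} shows that $\nor{\Fi_Tu-Z_T^p}_1\to0$. So the same limit holds for $\Fi_Tu$.

These functions of $c$ are convex, so their derivatives converge wherever the limit is differentiable. This is convergence in law. Moreover, for every event $A$ and every $c>0$,
\[
\PP_T(A)\le c\,\QQ_T(A)+\int(\Fi_Tu-c)_+\,d\QQ_T,
\qquad
\QQ_T(A)\le c\,\PP_T(A)+\int(1-c\,\Fi_Tu)_+\,d\QQ_T .
\]
Both integrals converge, because $2s_+=|s|+s$ and all the ratios have mean one. This proves~\eqref{eq:transfer} with
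\[
\psi(\delta)=\inf_{c>0}\big\{c\delta+\E(Z_\Gamma-c)_++\E(1-cZ_\Gamma)_+\big\}.
\]
The two expectations vanish as $c\to\infty$, since $Z_\Gamma$ is integrable and positive. \qed

\subsection{Proof of Theorem~\ref{thm:dich}}

Events whose probability tends to one for the stationary process keep this property for any initial law that is absolutely continuous with respect to $\pi$. We may therefore assume stationarity. Suppose that $\liminf_T\nor{\PP_T-\QQ_T}_{\mathrm{TV}}\le1-\varepsilon$ for some $\varepsilon>0$. We show that Assumption~\ref{ass:HS} holds.

Let $J_j^\top$ be the transpose of $J_j$, and consider the finite signed measure
\[
\Delta=\sum_{j\ge1}\big(J_j+J_j^\top-2\,\pi\otimes\pi\big),
\]
whose marginals vanish. Fix a finite partition and an orthonormal basis $\varphi=(\varphi_i)$ of its centered step functions. The vector $T^{-1/2}\sum_t\varphi(X_t)$ is unaffected by shuffling. It is asymptotically Gaussian, with covariance $I$ under $\QQ_T$ and $I+(\int\varphi_i\otimes\varphi_l\,d\Delta)_{i,l}$ under $\PP_T$. Let $\gamma_i$ be the eigenvalues of the latter matrix.

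Total variation is lower semicontinuous under weak convergence, so the two Gaussian laws are at distance at most $1-\varepsilon$. Their Hellinger affinity therefore satisfies
\[
\prod_i\Big(\frac{2\sqrt{\gamma_i}}{1+\gamma_i}\Big)^{1/2}\ge\varepsilon .
\]
Each factor is at most one, so $c\le\gamma_i\le1/c$ for some $c>0$. Taking logarithms then gives $\sum_i(\gamma_i-1)^2\le C$. Both constants depend only on $\varepsilon$. It follows that $|\int k\,d\Delta|\le\sqrt C\nor k_2$ for every linear combination $k$ of indicators of rectangles. By the Riesz theorem, $\Delta$ has a density in $L^2(\pi\otimes\pi)$.

Next, as an inequality between measures,
\[
0\le J_1\le\pi\otimes\pi+\Delta+\sum_{j\ge1}\big[(\pi\otimes\pi-J_j)_++(\pi\otimes\pi-J_j^\top)_+\big].
\]
Each positive part has mass $\beta_j$ and a density with values in $[0,1]$, whose $L^2$ norm is thus at most $\sqrt{\beta_j}$. Hence $J_1$ has a density $p\in L^2$.

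The operator $P$ is then compact. Since $\beta_j\to0$, it has no eigenvalue of modulus one on $L^2_0$, so its spectral radius there is less than one. Thus $I-P$ is invertible on $L^2_0$ and~\eqref{eq:Gamma} holds. The bound $\gamma_i\ge c$, valid for all partitions, gives $\Gamma\succeq cI$. Therefore $I-P^*P\succeq c\,(I-P^*)(I-P)$, which implies $\varrho<1$. \qed

\section{Learning guarantees: proofs}\label{app:learn}

\subsection{Proof of Lemma~\ref{lem:dither}}

Subtracting $f_\star(X_t)$ from the label does not affect Assumption~\ref{ass:lab}. So consider the labels $e(X_t,X_{t+1})+\eta\xi_t$, and let $\phi$ be the density of $\eta\xi_t$. Then
\[
q(x,x',y)=\frac{\phi(y-e(x,x'))}{\int\phi(y-e(x,x''))\,P(x,dx'')}>0 .
\]
The inequality $1+y^2\le2(1+(y-s)^2)(1+s^2)$ shows that $\phi(y-s)/\phi(y)$ and its reciprocal are at most $C(1+s^2)^3$, with $C$ depending on $\eta$. By Chebyshev's inequality, $e(x,\cdot)^2\le2\sup v$ on a set of $P(x,\cdot)$-probability at least $1/2$. So the denominator is at least a constant multiple of $\phi(y)$, and $q\le C'(1+e^6)$. Since $\int q\,dm=1$, we get $\int q^2dm\le C'(1+e^6)$, and the claim follows. \qed

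\medskip
This argument applies to any real function $e(x,x')$ with bounded conditional second moment and $\int e^6p^2\,d\pi^{\otimes2}<\infty$.

\subsection{Proof of Theorem~\ref{thm:any}}

Let $\tilde\pi(dx,dy)=\pi(dx)\,m(x,dy)$ and
\[
\tilde p\big((x,y),(x',y')\big)=p(x,x')\,q(x,x',y).
\]
By the definition of $m$ and $q$, this function integrates to one against $\tilde\pi$ in each argument. Let $u$ be the density of $X_1$. Integrating out $X_{T+1}$ shows that $(X_t,Y_t)_{t\le T}$ has density
\[
u(x_1)\prod_{t<T}\tilde p\big((x_t,y_t),(x_{t+1},y_{t+1})\big)
\]
with respect to $\tilde\pi^{\otimes T}$. The labeled process is thus Markov, with invariant law $\tilde\pi$ and transition density $\tilde p$. By Assumption~\ref{ass:lab}, $\tilde p\in L^2$.

Suppose that its operator has norm one on centered functions. By compactness, $F(X_1,Y_1)=F'(X_2,Y_2)$ almost surely in stationarity, for some nonzero centered $F,F'$. Since $q>0$, this identity holds almost everywhere for the measure $J_1(dx,dx')\,m(x,dy)\,m(x',dy')$. Under this measure $y$ and $y'$ are independent given $(x,x')$, so $F$ and $F'$ do not depend on the labels. This contradicts $\varrho<1$.

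Theorem~\ref{thm:limit} therefore applies to the labeled process. Adding an independent seed does not change the likelihood ratio. Each of the three statements asserts that certain sequences of events have vanishing probability, so each transfers in both directions. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}

Write $e_t$ for the value of $e$ at the transition that produced the $t$-th sample point.

\paragraph{Part (i), scalar noise.}
Let $e$ be any real function of $(x,x')$ with conditional mean zero given $x$, bounded conditional variance, and $\int e^6p^2\,d\pi^{\otimes2}<\infty$. We claim that, on the trajectory and for any weights,
\begin{equation}\label{eq:noise}
\Big\|\sum_tW_te_t\Big\|_2^2=O_\PP(V_T).
\end{equation}
Consider the labels $e_t+\xi_t$. For the independent sample, the conditional expectation of $\nor{\sum_tW_t(e_t+\xi_t)}_2^2$ given the inputs and the seed is at most $CV_T$. So this variable is $O_\PP(V_T)$. This is a statement about the labeled sample. By the proof of Lemma~\ref{lem:dither} and by Theorem~\ref{thm:any}, it also holds on the trajectory. On the trajectory we also have $\nor{\sum_tW_t\xi_t}_2^2=O_\PP(V_T)$, because the $\xi_t$ are independent of the weights. Subtracting proves~\eqref{eq:noise}.

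\paragraph{Part (i), general noise.}
Let $e^j$ be the coordinates of $e$ in an orthonormal basis of $\cY$. For an independent standard Gaussian sequence $G$, put
\[
e_G=\sum_jG_je^j,
\qquad
v_G(x)=\int e_G(x,x')^2\,P(x,dx').
\]
Then $\E_Gv_G=v$ and $\E_Ge_G^6=15\nor e^6$. So, for almost every $G$, we can apply~\eqref{eq:noise} to the noise $e_G/\sqrt{1+v_G}$ and the weights $W_t\sqrt{1+v_G(x_t)}$. Integrating over $G$ by dominated convergence and then using Markov's inequality, we obtain, jointly in $G$ and the data,
\[
\Big\|\sum_tW_t\,e_{G,t}\Big\|_2^2
=O_\PP\Big(\sum_t\nor{W_t}_2^2\,(1+v_G(x_t))\Big)=O_\PP(V_T).
\]
Given the data, the left-hand side is the squared norm of a centered Gaussian vector, and its mean is $\nor{\sum_tW_te_t}_2^2$. By the Paley--Zygmund inequality, it is at least half of this mean with probability at least $1/12$. Hence~\eqref{eq:noise} holds for $\cY$-valued noise.

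Since $\cE(\wh f)\le2B_T+2\nor{\sum_tW_te_t}_2^2$, the first claim follows. The second follows from Theorem~\ref{thm:limit}, because $B_T+V_T$ depends only on the inputs and the seed.

\paragraph{Part (ii).}
Take the independent sample and condition on the inputs and the seed. The mean of $\cE(\wh f)$ is $B_T+\sum_t\nor{W_t}_2^2v(x_t)$, which is at least a constant multiple of $B_T+V_T$. Independent centered vectors $\zeta_t$ in a Hilbert space satisfy
\[
\E\Big\|\sum_t\zeta_t\Big\|^4\le\sum_t\E\nor{\zeta_t}^4+3\Big(\sum_t\E\nor{\zeta_t}^2\Big)^2 .
\]
With $\zeta_t=W_te_t$, the hypotheses show that the second moment of $\cE(\wh f)$ is at most a constant times its squared mean. By the Paley--Zygmund inequality, there is $c>0$ such that $\cE(\wh f)\ge c(B_T+V_T)$ with conditional probability at least $c$. The assumed rate therefore holds for $B_T+V_T$, and (i) applies.

\paragraph{Part (iii).}
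Let $N_T=\sum_tW_t\xi_t$. Given the weights, $\nor{N_T}_2^2$ has mean $V_T\,\E\xi_1^2$ and variance at most a constant times $\sum_{s,t}\scal{W_s}{W_t}^2$. By Theorem~\ref{thm:limit}, the hypotheses on the weights hold for both samples. Hence there is a constant $C_1$ such that $\nor{N_T}_2\le C_1\sqrt{r_T}$ with probability tending to one, for both samples.

Fix $\eta>0$. The estimator computed from the labels $y_t+\eta\xi_t$ is $\wh f+\eta N_T$. For the independent sample, with probability tending to one,
\[
\Big|\,\big\|\wh f+\eta N_T-f_\star\big\|_2-\sqrt{r_T}\,\Big|\le\eta\,(C_1+1)\sqrt{r_T}.
\]
By Lemma~\ref{lem:dither} and Theorem~\ref{thm:any}, the same is true on the trajectory. There we conclude that $|\cE(\wh f)^{1/2}-\sqrt{r_T}|\le\eta(2C_1+1)\sqrt{r_T}$ with probability tending to one. Since $\eta$ is arbitrary, the claim follows. \qed

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

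\paragraph{The features.}
Let $\varphi$ be a vector of bounded functions forming an orthonormal basis, in $L^2(\overline\pi)$, of the span of $f_\star$ and the last coordinate $x_d$. Write $f_\star=\scal{w_\star}\varphi$ and $e_t=X_{t+1}-f_\star(\overline X_t)$.

Divide $[-1,1]$ into equal intervals, and let $s_T(x)$ be the one-hot code of the interval containing $x$. By Assumption~\ref{ass:nd}, we can choose the intervals so short that two conditions hold. First, each interval has probability at most $T^{-3}$. Second, with probability tending to one, the states $X_0,\dots,X_T$ lie in distinct intervals, and so do all the coordinates of $T$ independent windows. We work on these events. For $a\in(0,1)$ define
\[
\Phi_T(\overline x)=\big(\varphi(\overline x),\ s_T(x_d)-a\,s_T(x_{d-1})\big),
\qquad w_T=(w_\star,0).
\]

Let $F$ be the design matrix of $\varphi$, and let $R$ be the Gram matrix of the second group of features. For independent windows, $R=(1+a^2)I$. For consecutive windows, $R$ is tridiagonal, with diagonal entries $1+a^2$ and adjacent entries $-a$. In both cases $(1-a)^2I\preceq R\preceq4I$, so the sample can be interpolated.

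Minimizing first over the second group of coefficients shows that the minimum-norm interpolator $(\wh w,\wh w')$ satisfies
\begin{equation}\label{eq:gls}
\wh w-w_\star=(I+F^\top R^{-1}F)^{-1}(F^\top R^{-1}e-w_\star),
\qquad
\nor{\wh w'}^2\le y^\top R^{-1}y\le\frac T{(1-a)^2},
\end{equation}
where $y$ and $e$ are the vectors of labels and of noise. The function defined by $\wh w'$ has $L^2(\overline\pi)$ norm at most $2T^{-3/2}\nor{\wh w'}=O(1/T)$. It remains to study $\wh w$.

\paragraph{Independent transitions.}
Here $F^\top F/T\to I$ and $F^\top e=O_\PP(\sqrt T)$. By~\eqref{eq:gls}, $\cE(\wh f)=O_\PP(1/T)$.

\paragraph{Consecutive transitions.}
Let $Q_{st}=a^{|s-t|}/(1-a^2)$. The matrix $Q^{-1}$ agrees with $R$ except for its first and last diagonal entries, which equal one. The absolute row and column sums of $Q$ and of $R^{-1}$ are at most $(1-a)^{-2}$. Since $R^{-1}-Q=R^{-1}(Q^{-1}-R)Q$, the absolute values of the entries of $R^{-1}-Q$ have a sum that is bounded in $T$. As $\varphi$ and $e$ are bounded, the ergodic theorem, applied at each lag, gives
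\[
\frac{1-a^2}T\,F^\top R^{-1}F\to H:=\sum_{j\in\mathbb Z}a^{|j|}\,\E\big[\varphi(\overline X_j)\varphi(\overline X_0)^\top\big],
\qquad
\frac{1-a^2}T\,F^\top R^{-1}e\to\mu:=\sum_{j\ge1}a^j\,\E\big[\varphi(\overline X_j)\,e_0\big].
\]
In $\mu$, the terms with $j\le0$ vanish by the Markov property. The matrix $H$ is positive definite because $R\preceq4I$.

The last coordinate of $\overline X_1$ is $X_1$, and $\E[X_1e_0]=\E e_0^2>0$. So the coefficient of $a$ in the power series $\mu$ is nonzero, and $\mu\ne0$ for all small $a>0$. For such $a$, equation~\eqref{eq:gls} gives $\cE(\wh f)\to\nor{H^{-1}\mu}^2>0$ in probability. \qed

\medskip
For i.i.d.\ uniform states, $\varphi=\sqrt3\,x_d$, $H=1$ and $\mu=a/\sqrt3$ for every $a\in(0,1)$. The limit of the interpolator is then $a\,x_d$, as stated in Section~\ref{sec:high}.

\end{document}
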